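# An exp(√K) Threshold for Sequential Learning of Two Layer Rules with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large a network built by sequential learning must be to approximate a two layer teacher. The teacher has K orthonormal hidden units, equal output weights and Gaussian inputs. The sequential network has arbitrary real hidden weights and is read as a decision list. With exp(o(√K)) hidden units it is asymptotically no better than a single Perceptron, so on the committee machine its error stays above 20%. For every ε > 0, on the other hand, exp(O(√K)) units achieve error ε. The lower bound holds for every classifier with convex cells, including Perceptron trees and the nearest neighbour rule. It follows from a dimension-free inequality for convex partitions of Gaussian space. For the majority of majorities on N binary inputs, the same threshold holds for networks of h units whenever N ≥ (h+K)¹⁷.

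## 1 Introduction

A growth algorithm adds neurons until the training examples are fitted. The sequential learning procedure of Marchand, Golea and Ruján [1] is among the simplest. Each new hidden unit cuts off a group of examples with a common target, and their theorem guarantees that one output unit can then complete the network. They hoped in this way to come close to the minimal network, and hence to generalize well. The natural test of that hope is a task produced by a small two layer network. The standard example is the committee machine, which takes the majority vote of K Perceptrons. A student that has found only the average of the teacher's weight vectors retains a finite error, and to improve it must specialize to the individual hidden units [2]. We ask at what size a sequential network can do so.

Sequential networks are also known as linear, or threshold, decision lists [3, 4]. Exponential lower bounds on their size are known for the *exact* computation of the inner product [5] and of a function that has a small two layer network [6]. These bounds rest on the absence of large monochromatic rectangles, and they do not exclude a small network with a small generalization error. Lower bounds on the error are known for axis-parallel trees fitted to additive rules [7].

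The closest work is that of De, Nadimpalli and Servedio [8] on Gaussian approximation by a *single* polytope. In dimension K they show that exp(Θ(√K)) facets are necessary and sufficient for the Euclidean ball. For the ℓ₁ ball they obtain bounds between exp(Ω(√K)) and exp(O(K^{3/4})). Their lower bound for these balls uses the fact that a polytope with h facets has total convex influence O(log h). A sequential network can change its output h times along a line, so its decision region is much less regular than a polytope.

We prove that the transition for sequential networks nevertheless occurs when log h is of order √K. The proof has three parts. First, we show that a convex partition of Gaussian space with small entropy is almost independent of every function with a small Hessian and no linear part. This gives the lower bound for any strategy of choosing the hyperplanes. Second, a random construction attains the bound, and it also closes the gap left in [8] for the ℓ₁ ball. Third, we transfer the result to binary inputs when their number is at least a fixed power of the size of the networks.

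## 2 The threshold theorem

Let x be a standard Gaussian vector in ℝ^N, with law γ, and let Z be a standard Gaussian number. For a function of one variable put ‖φ‖² = Eφ(Z)². Fix an activation σ with

$$E\,\sigma(Z)=0,\qquad \|\sigma\|=1,\qquad a=E\,Z\sigma(Z)\in(-1,1).$$

The last condition says only that σ is not linear. The teacher has orthonormal weight vectors w₁, …, w_K, so its fields z_k = w_k·x are independent standard Gaussians. For φ of mean zero write

$$Y_\varphi=\frac1{\sqrt K}\sum_{k=1}^K\varphi(z_k),\qquad\text{so that}\qquad E\,Y_\varphi^2=\|\varphi\|^2. \tag{1}$$

The target is sgn Y_σ, with sgn 0 = 1. The committee machine is the case σ = sgn, for which a = √(2/π). We set

$$\varepsilon_0=\frac1\pi\arccos|a|. \tag{2}$$

For the committee machine ε₀ = 0.2059…, and for an even activation ε₀ = 1/2.

A *sequential network* with h hidden units is a list of h halfspaces together with signs s₁, …, s_{h+1}. Its output is s_j if the j-th halfspace is the first to contain the input, and s_{h+1} if none contains it. This is the function computed with the output weights given in the theorem of [1]. The hidden weights are arbitrary real numbers, and constant units are allowed.

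The *error* of a classifier is the probability that it disagrees with the target. Let ε_K(h) be the infimum of the errors of sequential networks with at most h ≥ 1 units. It does not depend on N ≥ K or on the w_k. Indeed, by fixing the component of x orthogonal to the w_k at a suitable value, we can make any network a function of the fields alone without increasing its error.

**Theorem 1. Let σ be fixed, let K → ∞ and let h = h(K).**

**(a) If (ln h)/√K → 0, then ε_K(h) → ε₀. Moreover, any classifier that is constant on each cell of a partition of ℝ^N into exp(o(√K)) convex sets has error at least ε₀ − o(1).**

**(b) If (ln h)/√K → ∞, then ε_K(h) → 0.**

Part (b) is proved in Section 3. For part (a), the only property of sequential networks that we use is that the inputs decided at a given position of the list form a convex set.

Consider then a finite or countable partition of ℝ^N into convex cells C_i. Discard the cells of measure zero, put μ_i = γ(C_i), and suppose that the entropy H = Σ μ_i ln(1/μ_i) is finite. For a finite partition, H is at most the logarithm of the number of cells.

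**Theorem 2. For every such partition, x can be coupled with a standard Gaussian vector g that is independent of the cell containing x, so that the following holds. If S is twice continuously differentiable, E∇S(x) = 0, and the operator norm of ∇²S is everywhere at most L, then**

$$E\,|S(x)-S(g)|\le 4L\,\big(H+\sqrt H\big). \tag{3}$$

The coupling depends on the partition but not on S. To construct it we use Caffarelli's contraction theorem ([9]; see [10] for a version allowing a convex support). It states that for a convex set C of positive measure, there is a 1-Lipschitz map of ℝ^N which is the gradient of a convex function and carries γ to γ conditioned on C. Let Φ_i be this map for C_i.

Draw an index I with probabilities μ_i, draw g independently, and set x = Φ_I(g). Then x has law γ and lies in C_I almost surely. Define the displacement and its Jacobian by

$$d_i(g)=g-\Phi_i(g),\qquad D_i=\nabla d_i .$$

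Almost everywhere, D_i is symmetric with eigenvalues in [0,1]. Put B = E tr D_I(g). We claim that

$$B\le 2H,\qquad E\,|d_I(g)|^2=2B. \tag{4}$$

Let m_i = EΦ_i(g) be the centroid of C_i. Jensen's inequality gives

$$e^{|m_i|^2}\le E\big[e^{m_i\cdot x}\,\big|\,x\in C_i\big]\le \mu_i^{-1}e^{|m_i|^2/2},$$

so Σ μ_i|m_i|² ≤ 2H. The Gaussian Poincaré inequality, applied to each coordinate of Φ_i, gives

$$E\,|\Phi_i(g)-m_i|^2\le E\operatorname{tr}\big[(1-D_i)^2\big]\le N-E\operatorname{tr}D_i .$$

Averaged over i, the left side equals N − Σ μ_i|m_i|². Hence B ≤ 2H. Gaussian integration by parts gives E g·x = E tr(1−D_I) = N − B. Since E|x|² = E|g|² = N, the second relation in (4) follows.

By Taylor's formula and (4),

$$E\,|S(x)-S(g)|\le E\,|\nabla S(g)\cdot d_I(g)|+LB. \tag{5}$$

The vector ∇S may have length of order L√N, so the first term requires a cancellation. We obtain it with the rotation argument of Maurey and Pisier [11]. Let g′ be a further independent Gaussian vector, and for 0 ≤ θ ≤ π/2 put

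$$u=g\cos\theta+g'\sin\theta,\qquad y=-g\sin\theta+g'\cos\theta .$$

Then ∇S(g′) − ∇S(g) = ∫₀^{π/2} ∇²S(u) y dθ. Take the scalar product with d_I(g) and average over g′. Since E∇S(g′) = 0, we obtain

$$E\,|\nabla S(g)\cdot d_I(g)|\le\int_0^{\pi/2}E\,\big|y\cdot\nabla^2S(u)\,d_I(g)\big|\,d\theta. \tag{6}$$

For fixed θ, the vectors u and y are independent standard Gaussians, independent of I, and g = u cos θ − y sin θ. Condition on I and u, and consider the Lipschitz vector field

$$G(y)=\nabla^2S(u)\,d_I(u\cos\theta-y\sin\theta).$$

Its Jacobian is −sin θ ∇²S(u) D_I(g). Because the eigenvalues of D_I lie in [0,1],

$$|G|\le L|d_I|,\qquad |\operatorname{div}G|\le L\sin\theta\,\operatorname{tr}D_I,\qquad \|\nabla G\|_{HS}^2\le L^2\operatorname{tr}D_I ,$$

where HS denotes the Hilbert–Schmidt norm. Every Lipschitz field satisfies the Gaussian divergence identity [12]

$$E_y\,(y\cdot G-\operatorname{div}G)^2=E_y|G|^2+E_y\operatorname{tr}\big[(\nabla G)^2\big],$$

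and the last trace is at most ‖∇G‖²_HS. After averaging over I and u, the right side is at most 3L²B by (4). Therefore

$$E\,|y\cdot G|\le LB\sin\theta+L\sqrt{3B}.$$

Substitution in (6) and (5) gives E|S(x) − S(g)| ≤ 2LB + (π/2)L√(3B). Since B ≤ 2H and π√6/2 < 4, Theorem 2 is proved.

We now deduce Theorem 1(a). Replacing w_k by −w_k and σ(t) by σ(−t) if necessary, assume a ≥ 0. Put b = √(1−a²) and write

$$Y_\sigma=aU+V,\qquad U=\frac1{\sqrt K}\sum_k z_k,\qquad V=\frac1{\sqrt K}\sum_k\big(\sigma(z_k)-az_k\big).$$

Let U′ = ⌊√K U⌋/√K. Refine the partition of the classifier by the slabs on which U′ is constant. The new cells are convex. The integer ⌊√K U⌋ has entropy O(ln K), so the new partition still has H = o(√K). Let g be the vector that Theorem 2 provides for it.

Given η > 0, choose a smooth function ψ with bounded second derivative such that

$$E\,\psi(Z)=E\,Z\psi(Z)=0,\qquad E\big(\sigma(Z)-aZ-\psi(Z)\big)^2\le\eta^2 .$$

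To obtain ψ, approximate σ(t) − at by a smooth function of compact support, and subtract the orthogonal projection of that function on the affine functions. We have Eψ′(Z) = E Zψ(Z) = 0, so E∇Y_ψ = 0. The Hessian of Y_ψ is K^{−1/2} Σ ψ″(z_k) w_k w_kᵀ, whose operator norm is at most sup|ψ″|/√K. Equations (1) and (3) give

$$E\,|V(x)-V(g)|\le 2\eta+4\sup|\psi''|\,\frac{H+\sqrt H}{\sqrt K}=2\eta+o(1).$$

The coupling does not depend on η, so the left side tends to zero. Thus

$$Y'=aU'(x)+V(g)$$

satisfies E|Y_σ(x) − Y′| → 0. Since Y_σ converges in law to Z, the target equals sgn Y′ with probability 1 − o(1).

Now condition on the cell containing x. This fixes U′ and the output of the classifier, and it leaves the law of V(g) unchanged. By the central limit theorem, the distribution function of V(g) converges uniformly to that of bZ. Whichever output the classifier gives, it therefore disagrees with sgn Y′ with conditional probability at least P(bZ > a|U′| | U′) − o(1), uniformly over the cells. Here Z is independent of x. As |U − U′| ≤ 1/√K, the error is at least

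$$P(bZ>a|U|)-o(1)=\frac1\pi\arccos a-o(1).$$

Conversely, (U, Y_σ) converges in law to a Gaussian pair of correlation a, so the single unit sgn U has error ε₀ + o(1). This proves part (a).

## 3 A matching construction

The main step is to approximate a sum of K convex functions by a maximum of few affine functions. As in [8], which draws on the random formulas of Talagrand and of O'Donnell and Wimmer [13], we sample small sets of coordinates. We combine the samples through the classical fact that the minimum of independent exponential variables is exponential, with the sum of their rates (the Gumbel-max identity). This converts a maximum into an average, which a second moment controls.

**Lemma. Let φ be a maximum of finitely many affine functions of one variable, with Eφ(Z) = 0, and let δ > 0. There is a constant C such that, for all large K, some maximum F of at most exp(C√K) affine functions of the fields satisfies P(|F − Y_φ| > δ) ≤ δ.**

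For β > 0 put

$$\rho(t)=\frac{e^{\beta\varphi(t)}}{E\,e^{\beta\varphi(Z)}},\qquad \chi=\frac{\rho-1}{\beta}.$$

The function χ has mean zero. Since φ grows at most linearly, dominated convergence gives ‖χ − φ‖ → 0 as β → 0. Fix β so that ‖χ − φ‖² ≤ δ³/36 and ‖ρ‖² < 2. Fix A so large that a standard exponential variable τ satisfies P(|ln τ| > Aδ/3) ≤ δ/4. Set

$$r=\lceil A\sqrt K/\beta\rceil,\qquad J=4^r .$$

For each j ≤ J, draw r indices k(j,1), …, k(j,r) uniformly from {1, …, K}, and draw a standard exponential variable τ_j. All these choices are independent of each other and of x. Define

$$W_j=\prod_{l=1}^r\rho\big(z_{k(j,l)}\big),\qquad F=\frac{\sqrt K}{\beta r}\,\max_{j\le J}\,\ln\frac{W_j}{J\tau_j}. \tag{7}$$

If φ has ν affine pieces, then ln W_j is a maximum of ν^r affine functions of the fields. Hence F is a maximum of at most (4ν)^r = exp(O(√K)) affine functions.

Given the W_j, the variable τ = (Σ_j W_j) min_j(τ_j/W_j) is a standard exponential. In terms of it,

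$$F=\frac{\sqrt K}{\beta r}\Big[\ln\Big(\frac1J\sum_jW_j\Big)-\ln\tau\Big]. \tag{8}$$

Let ρ₁ = K⁻¹ Σ ρ(z_k) and ρ₂ = K⁻¹ Σ ρ(z_k)². Given the fields, the W_j are independent, with mean ρ₁^r and second moment ρ₂^r. By the law of large numbers, ρ₂/ρ₁² ≤ 2 with probability tending to one. On that event, the average of the W_j divided by ρ₁^r has conditional mean 1 and conditional variance at most 2^r/J = 2^{−r}. Consequently

$$\ln\Big(\frac1J\sum_jW_j\Big)=r\ln\rho_1+o_P(1),$$

where o_P(1) denotes a quantity tending to zero in probability.

Moreover ρ₁ = 1 + βY_χ/√K, and Y_χ has bounded variance, so (√K/β) ln ρ₁ = Y_χ + o_P(1). Since √K/(βr) ≤ 1/A, equation (8) yields

$$|F-Y_\varphi|\le|Y_{\chi-\varphi}|+\frac{|\ln\tau|}{A}+o_P(1).$$

Each of the three terms exceeds δ/3 with probability at most δ/4. For the first this follows from (1) and Chebyshev's inequality, for the second from the choice of A, and for the third it holds when K is large. Some fixed choice of the indices and of the τ_j therefore satisfies the lemma.

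To prove Theorem 1(b), fix ε > 0 and choose δ > 0 with P(|Z| ≤ 4δ) + 3δ < ε/2. Continuous piecewise linear functions with finitely many pieces are dense for the norm ‖·‖, and each is a difference of two convex ones. We can therefore find φ₊ and φ₋ as in the lemma with ‖σ − (φ₊ − φ₋)‖² ≤ δ³. Let F₊ and F₋ be their approximations.

Outside an event of probability 3δ, both approximations are accurate to δ and |F₊ − F₋ − Y_σ| ≤ 3δ. Apply the central limit theorem to Y_σ and Chebyshev's inequality to Y_{φ₊} and Y_{φ₋}. It follows that there is an integer multiple Λ of δ, independent of K, such that for large K the following hold together with probability at least 1 − ε:

$$\operatorname{sgn}(F_+-F_-)=\operatorname{sgn}Y_\sigma,\qquad |F_+-F_-|>\delta,\qquad |F_\pm|\le\Lambda. \tag{9}$$

The network is built by lowering a level t through the values Λ, Λ − δ, …, −Λ. At each level we append the halfspaces {ℓ ≥ t} with sign +1 for all affine pieces ℓ of F₊. We then do the same for F₋, with sign −1.

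Suppose that (9) holds. The first level at which a unit fires is the largest t not exceeding max(F₊, F₋). This level exceeds max(F₊, F₋) − δ, and hence exceeds min(F₊, F₋). Only pieces of the larger function fire there, so the output is correct. The network has at most 2(2Λ/δ + 1) exp(C√K) units and error at most ε, with constants depending only on σ and ε. Theorem 1 is proved.

## 4 Results for particular tasks

*Binary inputs.* Divide N = Kn uniform inputs ξ_i = ±1 into K groups of size n. Let z_k be n^{−1/2} times the sum of the inputs of group k, taken with any fixed signs, and let the target be sgn Σ sgn z_k. Write ε^bin_{K,N}(h) for the least error of a sequential network with at most h units and arbitrary real weights. Let ε_K(h) refer to the Gaussian committee machine.

**Theorem 3. If N ≥ (h+K)¹⁷, then |ε^bin_{K,N}(h) − ε_K(h)| ≤ C(h+K)^{−1/8}, with C an absolute constant. The two limits of ε_K(h) in Theorem 1 therefore hold for binary inputs in this range.**

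The proof uses the standard separation of large weights from small ones, followed by Lindeberg's replacement method (compare [14]). Below, C denotes absolute constants. Put Q = h + K and R = Q¹³, so that n ≥ Q¹⁶. For a given network, the event of an error is determined by the signs of at most Q affine forms ℓ_j, namely its hidden units and those of the teacher.

Call a form *short* if it has at most R nonzero weights, and mark all its variables. Multiply every other form by a positive number so that its weights v_{ji} satisfy

$$\sum_i\min(1,v_{ji}^2)=R,$$

and mark the variables with |v_{ji}| ≥ 1. The set 𝒜 of marked variables has at most QR = Q¹⁴ elements. Let ξ′ be obtained from ξ by replacing the unmarked variables with independent standard Gaussians.

For a form that is not short, and for λ ≥ 1, we have

$$P(|\ell_j|\le\lambda)\le C\lambda/\sqrt R \tag{10}$$

under both ξ and ξ′. If at least R/2 weights have modulus at least 1, this follows from the Littlewood–Offord inequality of Erdős [15]: a random signed sum of p such weights falls in a given interval of length 1 with probability at most C/√p. Otherwise the weights of modulus less than 1 have squares summing to at least R/2, and (10) follows from the Berry–Esseen theorem applied to their sum.

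Fix a smooth function s with values in [−1,1] that equals sgn t for |t| ≥ 1. Extend the error indicator multilinearly in the signs of the forms. Substitute s(ℓ_j/λ) for the sign of each form that is not short, and call the resulting function of the inputs Ψ. By (10), this changes the expected error by at most CQλ/√R under either law.

The partial derivatives of the multilinear extension are bounded by 1 when its arguments lie in [−1,1], and short forms involve only marked variables. Thus, for i ∉ 𝒜,

$$|\partial_i^3\Psi|\le C\Big(\sum_j\frac{|v_{ji}|}{\lambda}\Big)^3\le\frac{CQ^2}{\lambda^3}\sum_j|v_{ji}|^3 .$$

Replace the unmarked variables one at a time. Their first two moments are preserved, and Σ_{i∉𝒜}|v_{ji}|³ ≤ R for every j. Taylor's formula therefore gives |EΨ(ξ) − EΨ(ξ′)| ≤ CQ³R/λ³. With λ = Q^{1/2}R^{3/8}, we conclude that the errors under ξ and ξ′ differ by at most CQ^{−1/8}.

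If the network depends only on the fields z_k, every nonzero weight of a form occurs, up to sign, at least n > R times. No variable is then marked, and ξ′ is Gaussian. This proves ε^bin_{K,N}(h) ≤ ε_K(h) + CQ^{−1/8}.

For the opposite inequality take any network, and let n_k be the number of marked variables in group k. In the teacher only, replace the marked variables by fresh Gaussians. This changes z_k by a variable of mean square 2n_k/n. The unmarked part of z_k is an independent Gaussian of variance at least 1/2, whose density is less than 1. The probability that the sign of some field changes is therefore at most

$$\sum_k\sqrt{2n_k/n}\le\sqrt{2K|\mathcal A|/n}\le\sqrt{2/Q}.$$

Now condition on the original marked variables. What remains is a sequential network on Gaussian inputs, compared with a Gaussian committee machine, and its error is at least ε_K(h). Theorem 3 follows.

*Convex rules.* A convex activation σ is a limit, in the norm ‖·‖, of maxima of finitely many of its supporting lines. After centring such a maximum, the lemma gives a single polytope {F ≤ 0} that approximates {Y_σ ≤ 0}. Conversely, a polytope with h facets is a sequential network with h units, so Theorem 1(a) applies to it. Taking σ(t) proportional to |t|^p − E|Z|^p, which is even, we obtain the following.

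**Corollary 1. Fix 1 ≤ p < ∞ and consider the ball {x ∈ ℝ^K : Σ|x_k|^p ≤ K·E|Z|^p}. For each fixed ε > 0 and large K, a polytope with exp(O(√K)) facets approximates it with Gaussian error at most ε. Every polytope with exp(o(√K)) facets has error at least 1/2 − o(1).**

For 1 ≤ p < 2, the upper bound in [8] has K^{3/4} in the exponent, up to logarithmic factors.

*Generalization.* Let M = αN independent Gaussian examples be labelled by the committee machine. The smallest two layer network that fits them has at most K hidden units. By the bounds of [16, 17], it has error at most ε with high probability as soon as M ≥ C(ε)NK ln K. Sequential learning behaves very differently, however much computation is spent on choosing the clusters.

**Corollary 2. There is an absolute constant c > 0 such that the following hold for all large K, all N ≥ K and all α ≥ 2.**

**(i) If M ≤ exp(c√K), every run of sequential learning produces a sequential network with error greater than 1/5.**

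**(ii) With probability at least 1 − 2^{1−M/20}, every run uses more than min{cα/ln α, exp(c√K)} hidden units.**

Since ε₀ > 0.205, Theorem 1(a) provides c > 0 such that, for large K, every classifier with at most exp(c√K) + 1 convex cells has error above 0.205. Otherwise we could select a sequence of classifiers contradicting that theorem. Each hidden unit excludes at least one example, so h ≤ M, and (i) follows. The same argument covers the nearest neighbour rule, and any Perceptron tree [18] whose leaves all contain examples.

For (ii), halfspaces induce at most 2(2eα)^N dichotomies on 2M points [19]. Sequential networks with at most h units therefore induce at most

$$\Pi=2\,\big[4(2e\alpha)^N\big]^h$$

dichotomies. For M ≥ 40, the double sampling bound [16] states that the probability that one of these networks fits the examples and has error above 1/5 is at most 2Π·2^{−M/10}. After decreasing c, we have Π ≤ 2^{M/20} whenever h ≤ cα/ln α. If also h ≤ exp(c√K), all these networks have error above 1/5. This proves (ii). By Theorem 3, (ii) also holds for the binary teacher above if N^{1/17} − K is included in the minimum.

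For comparison, *arbitrary* targets on M points in general position can be fitted sequentially with 2⌈α⌉ units. A facet of the convex hull contains N points, and two units remove first its positive and then its negative points. For Gaussian inputs with α ≤ exp(c√K), the presence of a committee teacher thus saves at most a factor O(ln α) over this way of memorizing the examples.

Three limits of these results should be stated. Theorem 1(b) asserts that a good network exists, and does not say that the greedy strategy of [1] finds it. The error bounds concern the output weights of the sequential learning theorem: retraining the output unit can change the response to new inputs, although it cannot affect the size bound (ii). For binary inputs, we have not treated networks with h + K > N^{1/17}.

In summary, on Gaussian inputs a sequential network needs exp(Θ(√K)) hidden units to approximate a committee of K orthogonal Perceptrons to any fixed error between 0 and ε₀. Below that scale, neither sequential learning nor any other classifier with as few convex cells improves asymptotically on one Perceptron. When N is polynomial in K, the minimal two layer network learns the same rule from polynomially many examples.
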